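# A GMRES-type method for inconsistent systems without range symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

The range restricted GMRES method gives the minimal norm least-squares solution of a linear system whose matrix is range symmetric. This result is extended to all real square matrices by a method that switches between $A$ and $A^T$ whenever Arnoldi's method breaks down. Let $\mu$ be the degree of the minimal polynomial of $A$, and let $d=\dim\mathcal N(A)-\dim(\mathcal N(A)\cap\mathcal N(A^T))$. In exact arithmetic, a randomized implementation finds the minimal norm solution with probability one after at most $d(\mu-1)$ products with $A^T$ and $O((d+1)\mu)$ products with $A$. When the order of $A$ is large compared with $d$, $\mu$ and the number of products with $A$, no algorithm can do with fewer products with $A^T$ in the worst case. For matrices of index one, a residual bound for the intermediate iterates is shown. For large order, it is worst-case optimal among deterministic algorithms.

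*AMS classification:* 65F10; 65F20

*Keywords:* Krylov methods; Singular linear systems; Matrix–vector complexity

## 1. Introduction

Consider a linear system of equations

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n,\tag{1.1}$$

that may be singular and inconsistent. Let $x^\dagger$ be its least-squares solution of minimal norm, and let $r^\dagger=b-Ax^\dagger$. With initial iterate zero, the GMRES method [12] minimizes $\|b-Ax\|$ over $\mathcal K_m(A,b)=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$. The range restricted variant, RRGMRES, uses $\mathcal K_m(A,Ab)$ instead. Both methods break down when their Krylov space becomes invariant under $A$.

Calvetti, Lewis and Reichel [3, Theorem 3.2] showed that RRGMRES has found $x^\dagger$ at breakdown if $A$ is *range symmetric*, i.e., if $\mathcal R(A)=\mathcal R(A^T)$. Without this hypothesis both methods may fail.

**Example 1.1.** The following system is taken from [3]. Let

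$$A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix}.$$

Since $Ab=0$, neither method reduces the residual. However, $b$ is a null vector of $A$, and the Krylov space that it generates under $A^T$ contains $x^\dagger=(1,0)^T$.

Brown and Walker [2] proved that range symmetry is necessary and sufficient for GMRES to give a least-squares solution for all data. Sugihara and Hayami [13] proved the same for RRGMRES. Other ways of obtaining $x^\dagger$ in the range symmetric case are described in [6,14]. Morikuni and Rozložník [9] related the conditioning of GMRES for matrices of index one to the angles between $\mathcal R(A)$ and $\mathcal R(A^T)$.

For general matrices, Reichel and Ye [11] proposed to enlarge the search space at breakdown, and we use this idea. One can also apply RRGMRES to $ACA^T$ with $C$ symmetric positive definite [13], or apply CGLS. These two approaches require a product with $A^T$ in every step, however close $A$ is to range symmetry. Products with $A^T$ cannot be avoided altogether. Halikias, Hochstenbach and Townsend [8] showed that a few products with $A$ do not determine a least-squares solution. Dereziński, Epperly and Meyer [5] and Chen et al. [4] gave lower bounds for linear systems in terms of condition numbers and eigenvalue location.

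The present paper determines how many products with $A^T$ are needed when range symmetry fails. Let $\mu$ be the degree of the minimal polynomial of $A$, and introduce

$$\mathcal M=\mathcal N(A)\cap\mathcal N(A^T),\qquad d=\dim\mathcal N(A)-\dim\mathcal M=\dim A^T\mathcal N(A).\tag{1.2}$$

We call $d$ the *range defect*. It vanishes precisely for range symmetric matrices.

Section 2 describes a method that computes $x^\dagger$ for every $A$ and $b$. With one random vector it needs, almost surely, at most $d(\mu-1)$ products with $A^T$. The case $d=0$ is [3, Theorem 3.2]. Section 3 shows that this count is optimal in the worst case, also among randomized algorithms, when $n$ is large relative to $d$, $\mu$ and the number of products with $A$. Section 4 treats matrices of index one and finds the best residual that a deterministic algorithm can guarantee, for large $n$, with a given number of products with $A^T$. Overdetermined systems are the topic of Section 5, and Section 6 summarizes.

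Arithmetic is exact throughout, norms are Euclidean, and $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$. We write $\mathcal K(A,\mathcal S)$ for the smallest $A$-invariant subspace containing a vector or subspace $\mathcal S$. For a single vector $v$, both $\mathcal K(A,v)$ and $\mathcal K(A^T,v)$ have dimension at most $\mu$. Products with $A$ are called *forward*, and products with $A^T$ *transposed*.

## 2. A GMRES-type method for arbitrary singular systems

The method builds an $A$-invariant space $\mathcal U_j$ and an $A^T$-invariant space $\mathcal V_j$. A null vector found in one of them starts the next Arnoldi run for the other. Define

$$\mathcal E_j=\mathcal U_j\cap\mathcal N(A),\qquad \mathcal F_j=\mathcal V_j\cap\mathcal N(A^T),$$

and let $x_j$ be the vector of least norm that minimizes $\|b-Ax\|$ over $\mathcal U_j$. Thus $x_j\perp\mathcal E_j$.

**Algorithm 2.1.**

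$\mathcal U_0:=\mathcal K(A,b)$; $\mathcal V_0:=\{0\}$;

*for* $j=1,2,\dots$ *do* (cycle $j$)

1. *if* $\mathcal E_{j-1}\not\subset\mathcal V_{j-1}$ *then* choose $w_j\in\mathcal E_{j-1}\setminus\mathcal V_{j-1}$ by a fixed rule; *else if* $x_{j-1}\notin\mathcal V_{j-1}$ *then* $w_j:=x_{j-1}$; *else* return $x_{j-1}$;
2. $\mathcal V_j:=\mathcal V_{j-1}+\mathcal K(A^T,w_j)$;
3. $\mathcal U_j:=\mathcal U_{j-1}+\mathcal K(A,\mathcal F_j)$;

*endfor*

Each space is extended by running Arnoldi's method until breakdown, orthogonalizing against all earlier basis vectors of that space. This gives matrices $U,V$ with orthonormal columns and decompositions $AU=UH$, $A^TV=VH'$. Then $\mathcal E_j=U\mathcal N(H)$, $\mathcal F_j=V\mathcal N(H')$ and $x_j=UH^\dagger U^Tb$. Hence $x_j$ costs $\dim\mathcal U_j$ forward and $\dim\mathcal V_j$ transposed products. Beyond the last cycle, $x_j$ denotes the returned vector.

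The rank–nullity theorem gives

$$\dim\mathcal E_j=\dim\mathcal U_j-\dim A\mathcal U_j,\qquad \dim\mathcal F_j=\dim\mathcal V_j-\dim A^T\mathcal V_j.\tag{2.1}$$

Since $\mathcal U_j=\operatorname{span}\{b\}+\mathcal F_j+A\mathcal U_j$ and $\mathcal V_j=\mathcal V_{j-1}+\operatorname{span}\{w_j\}+A^T\mathcal V_j$, it follows that

$$\dim\mathcal E_j\le\dim\mathcal F_j+1,\qquad \dim\mathcal F_j\le\dim\mathcal F_{j-1}+1.\tag{2.2}$$

In particular, step 3 needs at most one Arnoldi run, and a cycle adds at most $\mu$ dimensions to each space. The next lemma explains the stopping rule.

**Lemma 2.2.** *Suppose that $\mathcal E_j\subset\mathcal V_j$. Then there are orthogonal decompositions*

$$\mathcal U_j=A\mathcal U_j\oplus\mathcal F_j,\qquad \mathcal V_j=A^T\mathcal V_j\oplus\mathcal E_j,\tag{2.3}$$

*and $x_j$ is a least-squares solution of (1.1). If also $x_j\in\mathcal V_j$, then $x_j=x^\dagger$.*

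**Proof.** The space $\mathcal F_j$ lies in $\mathcal U_j$ and is orthogonal to $A\mathcal U_j$, so (2.1) gives $\dim\mathcal F_j\le\dim\mathcal E_j$. The space $\mathcal E_j$ lies in $\mathcal V_j$ and is orthogonal to $A^T\mathcal V_j$, which gives the opposite inequality. This proves (2.3).

Since $b\in\mathcal U_j$, we have $b=Au+f$ with $u\in\mathcal U_j$ and $A^Tf=0$. Thus $u$, and therefore $x_j$, is a least-squares solution. If $x_j\in\mathcal V_j$, then $x_j\perp\mathcal E_j$ and (2.3) give $x_j\in\mathcal R(A^T)$. Hence $x_j=x^\dagger$. □

To count the cycles, let $b_{\mathcal M}=P_{\mathcal M}b$ and $\mathcal L=\mathcal M^\perp+\operatorname{span}\{b_{\mathcal M}\}$. The space $\mathcal L$ contains $b$, $\mathcal R(A)$ and $\mathcal R(A^T)$, and so it contains all $\mathcal U_j$ and $\mathcal V_j$. Moreover, $\mathcal L^\perp\subset\mathcal N(A)$, and

$$\nu:=\dim(\mathcal L\cap\mathcal N(A))=\begin{cases}d,&b_{\mathcal M}=0,\\ d+1,&b_{\mathcal M}\ne0.\end{cases}$$

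The vectors $w_j$ are linearly independent, because $w_j\notin\mathcal V_{j-1}$. Thus at most $\nu$ cycles start from a null vector of $A$. Consequently there is a first index $k\le\nu$ with $\mathcal E_k\subset\mathcal V_k$. Put $\mathcal W_j=\operatorname{span}\{w_1,\dots,w_j\}$.

**Lemma 2.3.** *We have $\mathcal E_{j-1}=\mathcal W_j$ for $1\le j\le k$. If $b_{\mathcal M}\ne0$, then $k\ge1$, $\mathcal U_k=\mathcal U_{k-1}$ and $\dim\mathcal V_k=\dim\mathcal V_{k-1}+1$.*

**Proof.** Let $j\le k$. Then $\mathcal V_j=\mathcal W_j+A^T\mathcal V_j$ with $\mathcal W_j\subset\mathcal N(A)$, and the sum is orthogonal. Hence

$$\mathcal V_j\cap\mathcal N(A)=\mathcal W_j,\qquad\dim\mathcal F_j=j.\tag{2.4}$$

For $1\le j\le k$, the space $\mathcal E_{j-1}$ contains $\mathcal W_j$ and, by (2.2), has dimension at most $j$. The two spaces therefore agree.

Let $b_{\mathcal M}\neq0$. By (2.3), $P_{\mathcal N(A^T)}$ maps $\mathcal U_k$ into $\mathcal F_k\subset\mathcal V_k$, and $P_{\mathcal N(A)}$ maps $\mathcal V_k$ into $\mathcal E_k\subset\mathcal U_k$. Von Neumann's theorem [15] states that the powers of a product of two orthogonal projectors converge to the projector onto the intersection of their ranges. Thus

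$$b_{\mathcal M}=\lim_{i\to\infty}(P_{\mathcal N(A)}P_{\mathcal N(A^T)})^ib\in\mathcal E_k\subset\mathcal W_k.$$

Let $i\geq1$ be the smallest index with $b_{\mathcal M}\in\mathcal W_i$. Then $\mathcal W_i=\mathcal W_{i-1}+\operatorname{span}\{b_{\mathcal M}\}$. Since $A^Tb_{\mathcal M}=0$, the spaces $\mathcal V_i$ and $\mathcal F_i$ arise from $\mathcal V_{i-1}$ and $\mathcal F_{i-1}$ by adjoining $b_{\mathcal M}$. This vector already lies in $\mathcal W_i=\mathcal E_{i-1}\subset\mathcal U_{i-1}$. Therefore $\mathcal U_i=\mathcal U_{i-1}$ and $\mathcal E_i=\mathcal W_i\subset\mathcal V_i$, so $i=k$. □

**Theorem 2.4.** *Apply Algorithm 2.1 to (1.1), with arbitrary $A$ and $b$. Then $x_d$ is a least-squares solution. There is an index $s\le d+1$ such that $x_s=x^\dagger$ and*

$$\dim\mathcal U_s\le(d+1)\mu,\qquad\dim\mathcal V_s\le d\mu+1,\qquad\dim\mathcal V_s-s\le d(\mu-1).\tag{2.5}$$

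*The algorithm returns $x^\dagger$ after at most one further cycle.*

**Proof.** By Lemma 2.2, $x_j$ is a least-squares solution for all $j\ge k$. If $b_{\mathcal M}=0$, then $k\le d$. Otherwise $k-1\le d$, and $x_{k-1}=x_k$ by Lemma 2.3. This proves the first assertion.

If the algorithm does not stop with $x_k$, then $w_{k+1}=x_k$. For $j>k$ we have $x_j-x_k\in\mathcal E_j$, so $\mathcal E_j\subset\mathcal V_j$ implies $x_j\in\mathcal V_j$. Hence the second alternative in step 1 is used at most once. The total number $J$ of cycles is thus at most $\nu+1$, and $x_J=x^\dagger$ by Lemma 2.2.

Let $s=\min\{J,\nu\}$, so that $s\ge k$. If $J=\nu+1$, then $\mathcal E_\nu$ contains $\nu$ independent null vectors $w_i$, and so $\mathcal E_\nu=\mathcal L\cap\mathcal N(A)$. The least-squares solution $x_\nu$ is orthogonal to this space and to $\mathcal L^\perp$, hence to $\mathcal N(A)$. Thus $x_s=x^\dagger$ in every case.

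If $b_{\mathcal M}=0$, then $s\le d$. Otherwise $s\le d+1$, and cycle $k$ adds no dimension to the first space and only one to the second. All other cycles add at most $\mu$ dimensions to each. This gives (2.5). □

Suppose that $d=0$. Then $\mathcal U_0=A\mathcal U_0\oplus\mathcal E_0$ is an orthogonal sum, so the least-squares solution $x_0$ lies in $A\mathcal U_0=\mathcal K(A,Ab)\subset\mathcal R(A^T)$. It therefore equals $x^\dagger$ and is the final RRGMRES iterate. We recover [3, Theorem 3.2].

The last transposed product of a cycle produces no new basis vector. It can be replaced by forward products, with the help of a random test of the kind introduced by Freivalds [7].

**Theorem 2.5.** *Let $A$ and $b$ be arbitrary.*

(i) *Given any integer $t\ge d(\mu-1)$, a randomized implementation of Algorithm 2.1 returns $x^\dagger$ with probability one, using at most $t$ transposed and $(2d+3)\mu+2$ forward products.*

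(ii) *Given $\mu$, a deterministic implementation uses at most $\mu-1$ transposed and $2\mu$ forward products per cycle. It reaches a least-squares solution within $d(\mu-1)$ transposed products, and $x^\dagger$ within $d(\mu-1)+1$.*

**Proof.** Multiply every column of $V$ by $A$ when it is created. For the newest column $v$, the Arnoldi coefficients $h=V^TA^Tv=(AV)^Tv$ are then available without a transposed product. The run ends exactly when $f=A^Tv-Vh$ vanishes.

For (i), draw one standard Gaussian vector $g$ and compute $Ag$. The number $g^Tf=(Ag)^Tv-g^TVh$ is available. End the run if it is zero, and compute $A^Tv$ otherwise. The finitely many vectors $f$ of Algorithm 2.1 do not depend on $g$, so almost surely all decisions are correct. Then $j$ cycles cost $\dim\mathcal V_j-j$ transposed products.

Return the latest iterate if the budget $t$ is about to be exceeded. By (2.5), this cannot happen before $x_s$ has been computed, and all later iterates equal $x_s$. The number of forward products is at most $\dim\mathcal U_J+\dim\mathcal V_J+1\le(2d+3)\mu+2$.

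For (ii), a run that has produced $\mu$ new vectors must end, so its last transposed product can be omitted. The counts follow as in the proof of Theorem 2.4, since cycle $k$ costs at most one transposed product when $b_{\mathcal M}\neq0$. □

**Example 2.1.** Let $n=2N+2\ge4$, and let $A$ be block diagonal with blocks

$$\begin{pmatrix}1&i\\0&2\end{pmatrix},\quad i=1,\dots,N,\qquad\text{and}\qquad\begin{pmatrix}1&1\\0&0\end{pmatrix}.$$

Here $\mu=3$ and $d=1$, so two transposed products suffice. The matrix has $n-1$ distinct nonzero singular values, and CGLS needs $n-1$ transposed products for almost every $b$. GMRES and RRGMRES fail for almost every $b$. Indeed, success would require $r^\dagger=b_ne_n$ to lie in $\mathcal K(A,b)$. For $b_n\ne0$, the component of $b$ in the eigenspace for the eigenvalue $1$ would then have to be a multiple of $e_{n-1}$.

## 3. A lower bound for the number of transposed products

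We now admit every algorithm that is given $b$ and has access to $A$ only through products with $A$ and $A^T$. The vectors to be multiplied and the output may be arbitrary measurable functions of earlier results and of random numbers. The proof below follows the conditional distribution of a random matrix, a technique used for other lower bounds in, e.g., [1].

**Theorem 3.1.** *Let $d\ge1$, $\mu\ge2$, $q\ge0$, $b\ne0$ and*

$$n\ge d+(\mu-1)(2q+d\mu+3).$$

*Consider an algorithm that uses at most $q$ forward and $t<d(\mu-1)$ transposed products. There is a diagonalizable $A\in\mathbb R^{n\times n}$, with range defect $d$ and minimal polynomial of degree $\mu$, for which the output is a least-squares solution of (1.1) with probability zero. This holds even if the algorithm is told $\mathcal N(A)$.*

**Proof.** Let

$$D=\operatorname{diag}\big(0\cdot I_d,\ 1\cdot I_{n_1},\ \dots,\ (\mu-1)I_{n_{\mu-1}}\big),\qquad n_i\ge2q+d\mu+3,$$

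be of order $n$. Write $v^{(i)}$ for the block of a vector $v$ that belongs to the eigenvalue $i$. Let $S$ have independent standard Gaussian entries, and put $T=S^{-1}$ and $A=SDT$.

Let $E$ consist of the first $d$ columns of $I_n$. Then $\mathcal N(A)=\mathcal R(SE)$ and $\mathcal N(A^T)=\mathcal R(Y)$, where $Y=T^TE$. The range defect is $d$ almost surely. Indeed, $\operatorname{rank}[SE,Y]=2d$ can fail only on an algebraic set, and it holds for $S=I+E'E^T$, where $E'$ consists of the next $d$ columns of $I_n$. We have

$$r^\dagger=Yc^*,\qquad c^*=(Y^TY)^{-1}Y^Tb.$$

By Fubini's theorem, it suffices to show that a deterministic algorithm fails for almost every $S$.

*The revealed data.* We give the algorithm extra information. At the start we reveal $SE$ and $Tb$. For a forward product with $v$, we reveal $Tv$ and then $S(DTv)$. For a transposed product with $w$, we reveal $S^Tw$ and then $T^T(DS^Tw)$. The output $x$ is treated as one more forward product, so that $r=b-Ax$ is known.

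At any time, the data specify $S$ on a subspace $\mathcal X_0$ and $S^T$ on a subspace $\mathcal Z$. Put $\mathcal X=S\mathcal X_0$ and $\mathcal Z_0=S^T\mathcal Z$. Then $b\in\mathcal X$ and $\dim\mathcal X\le2q+d+3$. Let $\mathfrak S$ be the affine space of matrices that satisfy these specifications. Let $\mathfrak T$ be the affine space of matrices that agree with $T$ on $\mathcal X$ and whose transposes agree with $T^T$ on $\mathcal Z_0$.

Given the data, $S$ has a density on $\mathfrak S$ and $T$ has a density on $\mathfrak T$. The two statements are equivalent, because inversion is a diffeomorphism between the nonsingular elements of the two spaces. They follow by induction. Each revealed item is a linear function of $S$ or of $T$ selected from earlier data, and conditioning a density on a linear function leaves a density on almost every fiber.

If $w\notin\mathcal Z$, call $S^Tw$ a *fresh* vector. It has a density on a translate of $\mathcal X_0^\perp$. Its $i$th block, $i\ge1$, therefore has a density on an affine space of dimension at least $n_i-\dim\mathcal X_0>t$. The transposed products give fresh vectors $g_1,\dots,g_p$ with $p\le t$. Almost surely,

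$$g_1^{(i)},\dots,g_p^{(i)}\ \text{ are linearly independent for each } i\ge1.\tag{3.1}$$

*Fewer than $d$ null vectors of $A^T$ are found.* Let $\mathcal C=\{c\in\mathbb R^d:Ec\in\mathcal Z_0\}$ and $\kappa=\dim\mathcal C$. We claim that $\kappa(\mu-1)\le t$.

For a vector of polynomials $\phi\in\mathbb R[\zeta]^p$, put $\Phi(\phi)=\sum_l\phi_l(D)g_l$. Then $\mathcal Z_0\subset\Phi(\mathcal P)$, where the space $\mathcal P$ is obtained from the constant vectors in at most $t$ steps. Each step adjoins $\zeta\phi$ for some $\phi$ already present. Every $p\times p$ determinant with columns in $\mathcal P$ has degree at most $t$. To see this, note that by multilinearity and alternation we may assume that the newly adjoined vector occurs in at most one column. Each step thus raises the largest degree by at most one.

Choose $\phi^1,\dots,\phi^\kappa\in\mathcal P$ whose images form a basis of $E\mathcal C$. By (3.1), they vanish at $\zeta=1,\dots,\mu-1$. Their images depend only on their values at zero, so these values are independent. Complete them by constant columns to a determinant that is nonzero at $\zeta=0$. This determinant is divisible by $\prod_{i=1}^{\mu-1}(\zeta-i)^\kappa$. The claim follows, and so $\dim\mathcal C<d$ at all times.

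*Almost surely, $c^*\notin\mathcal C$ at all times.* Initially $\mathcal C=\{0\}$, and $c^*\ne0$ almost surely. By (3.1), adjoining a fresh vector to $\mathcal Z_0$ does not change $\mathcal C$. It remains to consider the step that adjoins $DS^Tw$ and enlarges $\mathcal C$ to $\mathcal C'\neq\mathbb R^d$.

The space $\mathcal C'$ is known before $A^Tw$ is revealed. Condition on the data at that moment. The event $c^*\in\mathcal C'$ is described by the polynomial equations $\operatorname{adj}(Y^TY)Y^Tb\in\mathcal C'$ for $T\in\mathfrak T$. It has probability zero unless these equations hold on all of $\mathfrak T$. Suppose that they do.

By induction, there is a nonsingular $T\in\mathfrak T$ with $c^*\notin\mathcal C$. Since $n>\dim\mathcal X+d$, there is a unit vector $z$ orthogonal to $\mathcal X$ and to $\mathcal R(Y)$. We have $E^T(\mathcal Z_0^\perp)=\mathcal C^\perp$. Hence, for each $a\in\mathcal C^\perp$, there is $\tilde a\perp\mathcal Z_0$ with $E^T\tilde a=a$, and $T+\tilde az^T\in\mathfrak T$.

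This change replaces $Y$ by $Y+za^T$. It leaves $Y^Tb$ fixed and replaces $\Gamma=Y^TY$ by $\Gamma+aa^T$. Thus $c^*$ becomes

$$c^*-\frac{a^Tc^*}{1+a^T\Gamma^{-1}a}\,\Gamma^{-1}a.$$

It follows that $\Gamma^{-1}a\in\mathcal C'$ whenever $a^Tc^*\ne0$. Such vectors $a$ span $\mathcal C^\perp$, because $c^*\notin\mathcal C$. Since $\Gamma$ is positive definite, we obtain $\mathcal C'\supset\mathcal C+\Gamma^{-1}\mathcal C^\perp=\mathbb R^d$, a contradiction.

*The output.* If $x$ is a least-squares solution, then $S^Tr=Ec^*$. For $r\in\mathcal Z$, this means $c^*\in\mathcal C$. For $r\notin\mathcal Z$, it means that the fresh vector $S^Tr$ has a vanishing block for the eigenvalue $1$. Both events have probability zero. □

Theorems 2.5 and 3.1 together show that, for large $n$, the worst-case number of transposed products is exactly $d(\mu-1)$. The number is the same for $x^\dagger$ as for an arbitrary least-squares solution.

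## 4. Bounds for the residual

This section considers iterates that need not be least-squares solutions. For singular $A$, define

$$\cos\theta(A)=\min\{\|P_{\mathcal N(A)}y\|:\ y\in\mathcal N(A^T),\ \|y\|=1\}.$$

This is the largest principal angle between the two null spaces, and also between $\mathcal R(A)$ and $\mathcal R(A^T)$. It is zero exactly when $A$ is range symmetric, and less than $\pi/2$ exactly when $A$ has index one. For $0<\theta<\pi/2$, let $\sinh\eta=\cot\theta$ and

$$\rho_j(\theta)=\coth((2j+1)\eta)=\frac{1+\tan^{4j+2}(\theta/2)}{1-\tan^{4j+2}(\theta/2)}.$$

In particular, $\rho_0(\theta)=\sec\theta$. We write $T_K$ and $U_K$ for the Chebyshev polynomials of the first and second kinds.

**Theorem 4.1.** *Let $A$ be singular with $\theta(A)\le\theta<\pi/2$. For every $b$, the iterates of Algorithm 2.1 satisfy*

$$\|b-Ax_j\|\le\rho_j(\theta)\|r^\dagger\|,\qquad j=0,1,\dots\tag{4.1}$$

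*The final RRGMRES iterate satisfies (4.1) with $j=0$.*

**Proof.** We may assume that $j<k$, since later iterates are least-squares solutions. Let $\Pi$ be the projector onto $\mathcal N(A)$ along $\mathcal R(A)$. Then $I-\Pi$ is a polynomial in $A$ without constant term. Let $G$ be the symmetric operator $\Pi\Pi^T$ restricted to $\mathcal N(A)$.

For $a\in\mathcal N(A)$, we have $\Pi^Ta\in\mathcal N(A^T)$ and

$$\Pi^Ta-a\perp\mathcal N(A),\qquad\|\Pi^Ta-a\|^2=a^T(G-I)a.\tag{4.2}$$

Hence the eigenvalues of $G$ lie in $[1,\sec^2\theta]$. Put $e=\Pi b$. The vector $\Pi^TG^{-1}e$ lies in $\mathcal N(A^T)$ and differs from $b$ by an element of $\mathcal R(A)$. It therefore equals $r^\dagger$, and $\|r^\dagger\|^2=e^TG^{-1}e$.

Since $\Pi A=0$ and $\Pi^TA^T=0$, we have

$$\mathcal E_j=\Pi\,\mathcal U_j=\operatorname{span}\{e\}+\Pi\mathcal F_j,\qquad\mathcal F_j=\Pi^T\mathcal V_j=\Pi^T\mathcal W_j.$$

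Lemma 2.3 and induction give $\mathcal F_j=\Pi^T\mathcal K_j(G,e)$. For a polynomial $\varphi$ of degree less than $j$ (with $\varphi=0$ if $j=0$), let

$$u=e-(I-\Pi)\Pi^T\varphi(G)e=\big[e+(G-I)\varphi(G)e\big]-(\Pi^T-I)\varphi(G)e.$$

Then $b-u\in(I-\Pi)\mathcal U_j\subset A\mathcal U_j$, so $\|b-Ax_j\|\le\|u\|$.

Expand $e$ in orthonormal eigenvectors of $G$, with coefficients $\xi_i$ and eigenvalues $\gamma_i$. With $\psi(\gamma)=1+\gamma\varphi(\gamma)$, formula (4.2) yields

$$\|u\|^2=\sum_i\xi_i^2\Big[\big(1+(\gamma_i-1)\varphi(\gamma_i)\big)^2+(\gamma_i-1)\varphi(\gamma_i)^2\Big]=\sum_i\frac{\xi_i^2}{\gamma_i}\Big[1+(\gamma_i-1)\psi(\gamma_i)^2\Big].$$

Let $K=2j+1$, $\tau=\tan\theta$ and $z_0=\mathrm i/\tau=\mathrm i\sinh\eta$. Define $\psi$ by

$$\psi(1+\tau^2z^2)=\frac{z_0\,T_K(z)}{z\,T_K(z_0)}.$$

This is a real polynomial of degree $j$ with $\psi(0)=1$. Since $|T_K(z_0)|=\sinh K\eta$, we have $(\gamma-1)\psi(\gamma)^2\le\sinh^{-2}K\eta$ on $[1,\sec^2\theta]$. This proves (4.1).

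Finally, RRGMRES at breakdown minimizes the residual over $A\mathcal U_0$. For index one we have $A^2\mathcal U_0=A\mathcal U_0$, so its residual equals that of $x_0$. □

The next theorem shows that the factor $\rho_j(\theta)$ cannot be reduced, even with $\mu-2$ additional transposed products. The adaptive choice of an orthogonal transformation in its proof is the device of Nemirovsky and Yudin [10].

**Theorem 4.2.** *Let $\mu\ge2$, $j\ge0$, $0<\theta<\pi/2$, $\rho<\rho_j(\theta)$ and $b\neq0$. Consider a deterministic algorithm that uses at most $q$ products in all, fewer than $(j+1)(\mu-1)$ of them transposed. If $n\ge(2j+1)(\mu-1)+q+2$, then there is a diagonalizable singular $A$, with minimal polynomial of degree $\mu$, range defect $j+1$ and $\theta(A)\le\theta$, for which the output $x$ satisfies $\|b-Ax\|>\rho\|r^\dagger\|$.*

**Proof.** Put $h=\mu-1$ and $K=2j+1$. Choose $0<\theta'<\theta$ with $\rho_j(\theta')>\rho$, and let $\tau=\tan\theta'=1/\sinh\eta$. In this proof, rows and columns are numbered from zero.

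*A Jacobi matrix.* If $K=1$, let $a_1=\tau$. Otherwise let $a_1=a_K=\tau/\sqrt2$, and $a_l=\tau/2$ for $1<l<K$. Let $\Theta$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $a_1,\dots,a_K$. Let $\hat\Theta$ be obtained by setting $a_K=0$.

The Chebyshev recurrence shows that $\det(zI-\Theta/\tau)$ is a multiple of $(z^2-1)U_{K-1}(z)$, so that $\|\Theta\|=\tau$. It also gives

$$[(zI-\Theta/\tau)^{-1}]_{00}=\frac{T_K(z)}{(z^2-1)U_{K-1}(z)},\qquad[(zI-\hat\Theta/\tau)^{-1}]_{00}=\frac{U_{K-1}(z)}{T_K(z)}.$$

Multiply by $z$ and set $z=\mathrm i\sinh\eta$, where $|U_{K-1}(z)|=\cosh K\eta/\cosh\eta$. Since odd powers of $\Theta$ and $\hat\Theta$ have zero diagonal, we obtain

$$[(I+\Theta^2)^{-1}]_{00}=\tanh\eta\,\tanh K\eta,\qquad[(I+\hat\Theta^2)^{-1}]_{00}=\tanh\eta\,\coth K\eta.\tag{4.3}$$

Let $B$ be the nonsingular bidiagonal submatrix of $\Theta$ formed by the even rows and odd columns. Then $\Theta^2$ splits into the blocks $BB^T$ and $B^TB$. Define $\hat B$ from $\hat\Theta$ in the same way.

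*A tridiagonal matrix $A_0$.* Consider a path with nodes $0,1,\dots,Kh$. The level $\lambda(p)$ of node $p$ is its distance to the nearest multiple of $2h$. For $l=1,\dots,K$, segment $l$ joins $(l-1)h$ and $lh$. One of its ends has level $0$ and the other has level $h$.

Fix a small $\varepsilon>0$. For $i=0,\dots,j$, let the vector $y_i$ have the entry $1$ at node $2ih$. On each segment $l$ that ends at this node, let $y_i$ have the entry $\varepsilon$ at the interior nodes and $a_l$ at the other end. All remaining entries are zero. Define

$$A_0^Te_p=\lambda(p)e_p-\sum_{p'}\omega_{pp'}e_{p'},\qquad\omega_{pp'}=\lambda(p')\,\frac{y_i(p')}{y_i(p)}.$$

Here $p'$ runs over the neighbors of $p$ of level $\lambda(p)+1$, and $y_i$ is the vector belonging to the segment that contains $p$ and $p'$. Then $A_0^Ty_i=0$.

When the nodes are ordered by level, $A_0$ is block triangular with diagonal blocks $0\cdot I,\,1\cdot I,\dots,h\cdot I$. Thus it is diagonalizable with $\mu$ distinct eigenvalues. The space $\mathcal N(A_0)$ is spanned by the $e_{2ih}$, and $\mathcal N(A_0^T)$ is the range of $Y=[y_0,\dots,y_j]$.

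Let $\hat Y$ be $Y$ with its last row set to zero. We have

$$Y^TY=I+BB^T+O(\varepsilon^2),\qquad\hat Y^T\hat Y=I+\hat B\hat B^T+O(\varepsilon^2),$$

and $\|P_{\mathcal N(A_0)}Yc\|=\|c\|$ for all $c$. For small $\varepsilon$, the range defect of $A_0$ is therefore $j+1$, and $\sec^2\theta(A_0)=\|Y^TY\|<\sec^2\theta$.

For the right-hand side $e_0$, every residual $r$ satisfies $Y^Tr=(1,0,\dots,0)^T$. The least possible value of $\|r\|^2$ is $[(Y^TY)^{-1}]_{00}$. If the last entry of $r$ vanishes, then $\|r\|^2\ge[(\hat Y^T\hat Y)^{-1}]_{00}$. By (4.3), the quotient of these two numbers tends to $\rho_j(\theta')^2$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that every residual with last entry zero is more than $\rho$ times the minimal one in norm.

*The embedding.* Let $A=QA_0Q^T$, where $Q$ has orthonormal columns $Q_0,\dots,Q_{Kh}$ and $Q_0=b/\|b\|$. This matrix is diagonalizable and has the same minimal polynomial, range defect and angle as $A_0$. We fix the columns in order while the algorithm runs, each one orthogonal to all vectors submitted up to that time. The assumption on $n$ makes this possible.

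Suppose that $Q_0,\dots,Q_p$ have been fixed and that $v$ is submitted. Then $Q^Tv$ is supported on the nodes $0,\dots,p$. The answer can involve $Q_{p+1}$ only for a transposed product with $\lambda(p+1)>\lambda(p)$, or for a forward product with $\lambda(p+1)<\lambda(p)$. We fix $Q_{p+1}$ only in these cases.

Treat the output $x$ as a last forward product. The level increases along $(j+1)h$ edges of the path, so node $Kh$ is never reached. After the remaining columns have been fixed, $b-Ax=\|b\|Qr$, where $r$ is a residual for $A_0$ and $e_0$ whose last entry is zero. The theorem follows. □

**Corollary 4.3.** *Let $\mu\ge2$ and $0<\theta<\pi/2$. Consider singular matrices of all orders with minimal polynomial of degree $\mu$ and $\theta(A)\le\theta$. Among deterministic algorithms that use at most $t$ transposed products and a number of forward products bounded independently of $n$, the smallest factor $\rho$ for which $\|b-Ax\|\le\rho\|r^\dagger\|$ can be guaranteed is*

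$$\rho_j(\theta),\qquad j=\lfloor t/(\mu-1)\rfloor.$$

*For $t<\mu-1$, this factor is $\sec\theta$, and RRGMRES attains it.*

**Proof.** Combine Theorems 2.5(ii), 4.1 and 4.2. □

## 5. Application to overdetermined systems

Calvetti, Lewis and Reichel [3] record a question of Plemmons: can an overdetermined system be solved in the least-squares sense without the transpose? They pad the matrix with zero columns and obtain a solution provided that breakdown does not occur too early. The results above remove this proviso and give the cost of doing so. Let

$$\tilde A=\begin{bmatrix}A_1\\A_2\end{bmatrix}\in\mathbb R^{n\times m},\qquad A_1\in\mathbb R^{m\times m},\quad n>m,$$

have full column rank. Let $\mu_1$ be the degree of the minimal polynomial of $A_1$, and let $\delta=\operatorname{rank}A_2$.

**Corollary 5.1.** *The minimizer of $\|b-\tilde A\tilde x\|$ can be computed with probability one from at most $\delta\mu_1$ products with $\tilde A^T$ and $O((\delta+1)\mu_1)$ products with $\tilde A$. Conversely, fix $\delta,\mu_1\ge1$ and a bound for the number of products with $\tilde A$. For all sufficiently large $n$ and $m=n-\delta$, every algorithm with fewer than $\delta\mu_1$ products with $\tilde A^T$ fails almost surely on some such problem.*

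**Proof.** Let $A=[\tilde A\ \ 0]\in\mathbb R^{n\times n}$. Then $\mathcal N(A)=\{0\}\times\mathbb R^{n-m}$ and $A^T\mathcal N(A)=\mathcal R(A_2^T)\times\{0\}$, so $d=\delta$. If $\chi(A_1)=0$ for a polynomial $\chi$, then $A\chi(A)=0$. Hence $\mu\le\mu_1+1$, and Theorem 2.5(i) gives the first assertion.

For the converse, take $A$ as in the proof of Theorem 3.1, with $d=\delta$ and $\mu=\mu_1+1$. Since $\mathcal N(A)$ is revealed, the algorithm can form an orthogonal matrix $Q$ whose last $d$ columns span it. Then $Q^TAQ=[\tilde A\ \ 0]$, where $\tilde A$ has full column rank and $\operatorname{rank}A_2=d$. The block $A_1$ represents $A$ on $\mathbb R^n/\mathcal N(A)$, so it is diagonalizable with eigenvalues $1,\dots,\mu_1$. A least-squares solution for $\tilde A$ and $Q^Tb$ gives one for (1.1), and Theorem 3.1 applies. □

## 6. Conclusion

Exchanging null vectors between Arnoldi runs for $A$ and $A^T$ extends the RRGMRES theorem of [3] to all real square matrices. Each unit of range defect costs at most $\mu-1$ transposed products in the randomized implementation, and for matrices of large order this cost is unavoidable in the worst case. Like the theorem they extend, these results concern exact arithmetic and Arnoldi runs continued to breakdown. Their behavior under rounding errors is not analyzed here, and the optimality of the residual bound (4.1) has been shown for deterministic algorithms only.
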